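# Small Exact Formulations for Boolean Optimization Problems with a Given Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean optimization problem with nested binary operators can be linearized with one variable per operator. We determine for which wirings the resulting polytope has a small exact description, whatever the operators are. The answer is given by the branch-width $w$ of the gammoid of the wiring, which can be far smaller than its treewidth. A wiring with $N$ nodes always has a linear extended formulation of size $2^{O(w)}N$. Our main result is a converse. There is a constant $C$ such that, whenever $w\ge(h\log N)^C$, some choice among the 16 binary operators makes the cut polytope of the complete graph on $h$ nodes a projection of a face. Hence a class of wirings has linear or semidefinite formulations of quasipolynomial size for all choices of operators if and only if its width is polylogarithmic.

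For operators on a domain with $q$ values we obtain nearly matching bounds. For every wiring of sufficiently large width and all sufficiently large $q$, the worst-case size lies between $q^{\Omega(w/\log w)}$ and $q^{O(w)}N$. These bounds are unconditional. Under the Exponential Time Hypothesis, the lower bound also applies to the running time of algorithms.

*Key words:* Boolean optimization, extended formulation, cut polytope, gammoid, branch-width

*AMS subject classifications:* 90C57, 90C09, 05B35, 68Q17

## 1. Introduction

A nonlinear function of binary variables can be made linear by giving every intermediate result a variable of its own. Buchheim and Rinaldi [6] do this for arbitrarily nested binary operators, without passing to a normal form. They prove that the convex hull $P$ of the resulting vectors is a projection of a face of a cut polytope whose dimension is linear in the size of the instance. The model therefore always has few variables. How many inequalities an exact description needs depends on how the operators are connected.

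In this paper, we characterize the wirings that guarantee a small exact description, allowing additional continuous variables. The deciding parameter is the branch-width $w$ of the matroid defined by node-disjoint paths from the inputs. Roughly speaking, it measures a separator by the number of independent signals that can reach it. For a wiring with $N$ nodes and operators on $q$ values, we obtain a linear formulation with at most $2Nq^{6w+2}$ inequalities. Our main contribution is to show that large width always produces hard instances.

We begin with large domains. For every wiring of sufficiently large width and all sufficiently large $q$, some choice of operators requires size $q^{\Omega(w/\log w)}$, even for semidefinite formulations. A class of wirings thus has formulations of size polynomial in $N$ and $q$, for all operators, exactly when its width is bounded. Under the Exponential Time Hypothesis (ETH), the same condition characterizes solvability in polynomial time.

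The Boolean case needs further ideas, because a node holding one bit cannot forward two signals. We prove that if $w\ge(h\log N)^C$, then for suitable operators the cut polytope of the complete graph on $h$ nodes is a projection of a face of $P$. So the reduction to maximum cut in [6] can be reversed on every wiring of large width. It follows that formulations of quasipolynomial size exist for all operators exactly when the width is polylogarithmic. We do not locate the exact threshold for polynomial size in the Boolean case. All our lower bounds concern the worst choice of operators, and operators that ignore an operand are allowed.

Our results belong to the study of structural restrictions. Bounded treewidth yields small linear formulations [5]. For constraint satisfaction with bounded arity, Grohe [14] and Marx [20] showed under standard assumptions that treewidth is also the limit of tractability. Aboulker *et al.* [2] proved corresponding unconditional bounds for correlation polytopes. For binary polynomial optimization, see [7, 11]. It is also known that functional dependencies allow one to go beyond treewidth, both in databases [1, 3] and in probabilistic inference [10]. Our upper bound follows this known principle and is close to the approach of Adler [3].

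The lower bounds based on treewidth do not apply to our problem. They place a free variable on every vertex, whereas the result of an operator is determined by its operands. Indeed, Example 2.3 shows that large treewidth does not imply hardness here. For large domains we follow the embedding scheme of Marx [20], with a new routing lemma in which every signal comes from an input. For the Boolean case we prove a dichotomy for families of directed paths. Either they can be contracted to a graph of large treewidth whose vertices are free variables, or they mix often enough to compute the cuts of a complete graph by exclusive disjunctions.

## 2. The Problem

A *wiring* is an acyclic digraph $D$ on a set $V$ of $N\ge2$ nodes. Its *inputs* are the nodes without predecessors. They form a set $I$ of size $n$. Every other node $s$ is a *gate* and has exactly two distinct predecessors $l(s)$ and $r(s)$, its *operands*.

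Let $\Sigma$ be a set of $q\ge2$ values. Given an operator $\circ_s:\Sigma^2\to\Sigma$ for every gate and a cost function $c_v:\Sigma\to\mathbb Q$ for every node, we consider

$$
\min\Big\{\sum_{v\in V}c_v(x_v)\ \Big|\ x\in\Sigma^V,\ \ x_s=x_{l(s)}\circ_s x_{r(s)}\text{ for all gates }s\Big\}. \tag{1}
$$

Operators and costs are given by tables. Encode each feasible $x$ by the indicators of the events $x_v=\sigma$, and let $P(D,\circ)\subset\mathbb R^{V\times\Sigma}$ be the convex hull of these vectors. For $\Sigma=\{0,1\}$ we identify $P(D,\circ)$ with the convex hull of the feasible vectors $x$ themselves.

**Example 2.1.** For $q=2$, take the basic variables of [6] as inputs, and the connection and objective variables as gates. Then $P(D,\circ)$ is the polytope studied there. In particular, (1) covers weighted Max-SAT and binary polynomial optimization, under any nesting of the terms.

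An *input path* is a directed path that starts at an input. It may consist of a single node. For $A\subseteq V$, let $\operatorname{rk}(A)$ be the maximum number of node-disjoint input paths ending in $A$. By Menger's theorem, this is also the minimum size of a *separator* for $A$, that is, a set meeting every input path that ends in $A$.

The function $\operatorname{rk}$ is the rank function of a matroid, the strict gammoid of $D$ [22]. Its bases are the sets of last nodes of $n$ disjoint input paths. Its connectivity function is

$$
\lambda(A)=\operatorname{rk}(A)+\operatorname{rk}(V\setminus A)-n .
$$

A *branch decomposition* is a tree with leaf set $V$ whose inner vertices have degree three. Each edge splits $V$ into two sets $A$ and $V\setminus A$, and the width of the decomposition is the largest of the corresponding values $\lambda(A)$. The *width* $w=w(D)$ is the minimum over all branch decompositions.

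**Example 2.2.** Suppose that every arc between $A$ and $V\setminus A$ has an end in $S$. An input path ending in $A$ then starts in $A$ or meets $S$. Hence $\operatorname{rk}(A)\le|I\cap A|+\operatorname{rk}(S)$, and by symmetry $\lambda(A)\le2\operatorname{rk}(S)$.

Now take a tree decomposition of the undirected graph of $D$ with bags of rank at most $b$. Attach each node as a leaf to a bag containing it, and turn the tree into a branch decomposition by pruning, splitting and suppressing vertices. This gives $w\le2b$. In particular, $w\le2(\operatorname{tw}(D)+1)$, where $\operatorname{tw}$ denotes treewidth.

**Example 2.3.** Let an arbitrary subwiring compute control signals from $b$ of the inputs. The signals may be used anywhere. Suppose that deleting this subwiring leaves a graph of bounded treewidth. Adding all deleted nodes to every bag raises its rank by at most $b$, so $w=O(b)$. The treewidth of $D$ is unbounded.

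All logarithms below have base two.

## 3. Extended Formulations and the Maximum Cut Problem

This section collects the known results that we use. For a polytope $P$, let $\operatorname{xc}(P)$ be the least number of inequalities describing a polyhedron that maps affinely onto $P$. Let $\operatorname{sxc}(P)$ be the least $d$ such that $P$ is an affine image of an affine section of the cone of positive semidefinite $d\times d$ matrices. We have $\operatorname{sxc}\le\operatorname{xc}$, and neither quantity increases when we pass to a face or a projection. Define

$$
\operatorname{xc}_q(D)=\max_\circ\operatorname{xc}(P(D,\circ)),\qquad
\operatorname{sxc}_q(D)=\max_\circ\operatorname{sxc}(P(D,\circ)),
$$

where the maxima range over all choices of operators on $q$ values.

The cut polytope $\mathcal C_h$ is the convex hull of the vectors $(y_a\oplus y_b)_{a<b}$ with $y\in\{0,1\}^h$.

**(A)** We have $\operatorname{xc}(\mathcal C_h)\ge2^{\Omega(h)}$ by [12], and $\operatorname{sxc}(\mathcal C_h)\ge2^{\Omega(h^{2/13})}$ by [16].

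**(B)** Let $f:\{0,1\}^m\to\mathbb R_{\ge0}$ have sum-of-squares degree $d+2$. Let $M^f_\nu$ be the matrix with entries $f(z_{i_1},\dots,z_{i_m})$, indexed by the tuples $1\le i_1<\dots<i_m\le\nu$ and the vectors $z\in\{0,1\}^\nu$. For $\nu\ge2m$, its positive semidefinite rank is at least $\gamma_f(\nu/\log\nu)^{d/4}$, where $\gamma_f>0$ depends only on $f$ [16]. On the other hand, a matrix that lists values of nonnegative affine functions on $P$ at vertices of $P$ has positive semidefinite rank at most $\operatorname{sxc}(P)+1$ [12].

**(C)** For infinitely many $m$ there is an unsolvable system of linear equations modulo 2 in $m$ variables, with an incidence graph of bounded degree, whose sum-of-squares refutations need degree $\Omega(m)$ [13]. The number of violated equations minus one is therefore a nonnegative function of sum-of-squares degree $\Omega(m)$.

We also need four combinatorial results. A set $W\subseteq V$ is *well-linked* if $\lambda(A)\ge\min\{|W\cap A|,|W\setminus A|\}$ for all $A\subseteq V$.

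**(D)** If $w\ge2$, there is a well-linked set of size $w-1$. A branch decomposition of width $O(w+1)$ can be computed in time $2^{O(w)}N^{O(1)}$. Both facts are due to Oum and Seymour [21].

**(E)** Let $D'$ be a subgraph of $D$. Suppose that for each node of a set $S$ we are given an input path in $D'$ ending at that node, and that no node lies on more than $\kappa$ of these paths. Then $S$ can be covered by node-disjoint arborescences of $D'$, rooted at inputs, each containing at most $\kappa(1+\ln N)$ nodes of $S$. This is the confluent flow theorem of Chen *et al.* [9], with all arcs reversed.

**(F)** There is a constant $\beta$ such that every graph of treewidth at least $p^\beta$ contains every planar graph on $p\ge2$ vertices as a minor [8, 23].

**(G)** A 3-CNF formula of size $p$ can be turned into a 3-CNF formula of size $O(p^2)$ that has a planar incidence graph and whose solutions project onto those of the original formula [18]. Here clauses have at most three literals.

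Finally, by the sparsification lemma [15], ETH yields a constant $\delta>0$ and a degree bound with the following property. Satisfiability of 3-CNF formulas in $m$ variables whose incidence graphs obey this bound cannot be decided in time $O(2^{\delta m})$.

## 4. Exact Formulations and Reduction from Maximum Cut

We first construct a formulation for wirings of small width. We then show that a wiring of large width can route any sparse graph, and derive the lower bounds from this.

### 4.1. The Model

**Lemma 4.1.** *A branch decomposition of width $w$ yields a tree decomposition of $D$ with at most $2N$ bags, each of rank at most $6w+2$, such that every gate lies in a bag together with both its operands.*

*Proof:* For $S\subseteq V$, let $\langle S\rangle$ be the set of nodes $v$ such that every input path ending in $v$ meets $S$. Then $\operatorname{rk}(\langle S\rangle)\le|S|$. Every node of $\langle S\rangle\setminus S$ is a gate with both operands in $\langle S\rangle$.

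Consider a partition $(A,A')$ of $V$, and let $\partial A$ be the set of nodes having a successor on the other side. We claim that

$$
\operatorname{rk}(\partial A)\le3\lambda(A). \tag{2}
$$

Let $S$ and $S'$ be minimum separators for $A$ and $A'$. Since $\langle S\rangle\cup\langle S'\rangle=V$, submodularity gives

$$
\operatorname{rk}(\langle S\rangle\cap\langle S'\rangle)\le|S|+|S'|-n=\lambda(A).
$$

Every input lies in $S\cup S'$, so this set contains at most $\lambda(A)$ gates. Suppose that $v\in A'$ has a successor $s\in A$. Then $s\in S$ or $v\in\langle S\rangle\cap\langle S'\rangle$, and the same holds with the sides exchanged. So $\partial A$ is covered by $\langle S\rangle\cap\langle S'\rangle$ and the operands of at most $\lambda(A)$ gates. This proves (2).

Now put each node $v$ into all bags of the smallest subtree containing the leaves of $v$ and of its successors. The bag of a leaf consists of its node and the operands of that node, if any. It has rank at most two. At an inner vertex, fix two incident edges. The bag is contained in the union of the two corresponding sets $\partial A$, so its rank is at most $6w$. □

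**Theorem 4.2.** *For every wiring, $\operatorname{xc}_q(D)\le2Nq^{6w+2}$. Given $D$ and the operators, an exact linear formulation can be constructed in time $q^{O(w+1)}N^{O(1)}$.*

*Proof:* For each bag of Lemma 4.1, choose a minimum separator $S$. Extend every assignment on $S$ to $\langle S\rangle$ by evaluating the operators, and restrict it to the bag. Discard the assignments that violate a gate equation whose three nodes lie in the bag. The resulting list has at most $q^{6w+2}$ entries, and it contains the restriction of every feasible solution.

Introduce a nonnegative variable for each entry. Require that these variables form a probability distribution on each list, and that adjacent bags induce the same distribution on their intersection. Every distribution on feasible solutions satisfies these conditions.

Conversely, given such local distributions, root the tree and sample each bag conditionally on the values it shares with its parent. This gives a distribution on $\Sigma^V$ with the prescribed marginals. Every gate equation is enforced in some bag, so all sampled vectors are feasible. The projection to the marginals of single nodes is therefore $P(D,\circ)$. The running time follows from (D). □

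### 4.2. Routing

A *chain from $a$ to $b$* is a sequence of input paths in which consecutive paths share a node, the first path contains $a$, and the last path contains $b$. Chains can be reversed and concatenated. Families of paths are always counted with multiplicity. The *load* of a family at a node is the number of its paths through that node, and the load of the family is the maximum over all nodes.

Chains take the place of undirected paths. Each of their paths can carry a freely chosen value, and these values can be forced to agree where the paths meet.

**Lemma 4.3.** *Let $A$ and $A'$ be disjoint subsets of equal size of a well-linked set. Then $A$ can be matched to $A'$ by chains that together have load at most two.*

*Proof:* The first step is the matroid intersection proof of Tutte's linking theorem; see [22]. Put $p=|A|$. Since $\operatorname{rk}(A)\ge\lambda(A)\ge p$, the set $A$ is independent, and so is $A'$.

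On $Y=V\setminus(A\cup A')$, consider the two matroids obtained by contracting $A$ and by contracting $A'$. For any partition $(Y_1,Y_2)$ of $Y$, the rank of $Y_1$ in the first plus the rank of $Y_2$ in the second equals

$$
\operatorname{rk}(Y_1\cup A)+\operatorname{rk}(Y_2\cup A')-2p=\lambda(Y_1\cup A)+n-2p\ge n-p.
$$

By the matroid intersection theorem, there is a set $X\subseteq Y$ such that $X\cup A$ and $X\cup A'$ are bases.

Choose $n$ disjoint input paths for each of these two bases. From a node of $X\cup A$, walk back along the first family to an input, and then forward along the second family to the end of its path. This defines a bijection $\pi:X\cup A\to X\cup A'$. Iterating $\pi$ from the nodes of $A$ gives disjoint sequences that end in $A'$. The paths traversed form the required chains, and each path of the two families is used at most once. □

The next step is a duality argument in the style of Leighton and Rao [17].

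**Lemma 4.4.** *Let $W$ be well-linked with $k=|W|\ge10$, and let $\Gamma$ be a graph with $m$ vertices and maximum degree at most $d$. There are a map $\tau:V(\Gamma)\to W$ and, for each edge $uv$, a chain from $\tau(u)$ to $\tau(v)$, such that these chains together have load*

$$
O\big(d\,(m/k+\log N)\log k\big).
$$

*For fixed $D$ and $d$, they can be computed in time polynomial in $m$.*

*Proof:* Put $\ell=2\lceil\log k\rceil+3$ and $p=\lfloor k/5\rfloor$. A *system* consists of one chain $C_{ab}$ from $a$ to $b$, of load at most $2\ell$, for each ordered pair of distinct $a,b\in W$. There are only finitely many systems. Given node weights $y\ge0$ with sum one, let the cost of a chain be the $y$-weighted sum of its loads. We claim that some system has total cost at most $24\ell k$.

Call two nodes of $W$ adjacent if a chain of load at most two and cost at most $2/p$ joins them. By Lemma 4.3, there is an edge between any two disjoint $p$-subsets of $W$.

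Let $Z\subseteq W$ be a largest set that has at most $2p$ elements and at most $|Z|$ neighbors outside itself. At least $k-4p\ge p$ nodes lie outside $Z$ and its neighborhood, so $|Z|<p$. By maximality, every set $S\subseteq W\setminus Z$ with $1\le|S|\le p$ has more than $|S|$ neighbors outside $Z\cup S$. Balls in $W\setminus Z$ therefore double in size until they have at least $p$ elements. Two such balls intersect or are joined by an edge. Hence any two nodes of $W\setminus Z$ have distance at most $\ell-2$.

By Lemma 4.3, we can also match $Z$ into $W\setminus Z$ at total cost at most two. Concatenation gives a system of cost at most $k^2\ell\cdot2/p+4k\le24\ell k$, as claimed. By the minimax theorem, there is a distribution on systems whose expected total load is at most $24\ell k$ at every node.

Let $\tau$ map at most $\lceil m/k\rceil$ vertices to each node of $W$. For each edge $uv$, independently draw a system and a uniform node $z\in W\setminus\{\tau(u),\tau(v)\}$. Use $C_{\tau(u)z}$ followed by the reverse of $C_{\tau(v)z}$. The expected load at a node is at most

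$$
d\lceil m/k\rceil\cdot\frac{24\ell k}{k-2}\le30\,d\ell\lceil m/k\rceil,
$$

and each edge contributes at most $4\ell$. The Chernoff bound and a union bound over the $N$ nodes give the stated load.

For the last assertion, note that edges with the same images under $\tau$ draw from the same finite distribution, which does not depend on $\Gamma$. Distribute these edges over its outcomes proportionally, rounding up or down. For fixed $D$, the loads then exceed their expectations by at most a constant. This suffices for large $m$, and the remaining cases are finite in number. □

### 4.3. Large Domains

**Theorem 4.5.** *There are constants $\varepsilon>0$ and $w_0$ such that the following holds for every wiring $D$ of width $w\ge w_0$.*

*(a) For all $q$ that are sufficiently large in terms of $D$, we have $\operatorname{sxc}_q(D)\ge q^{\varepsilon w/\log w}$.*

*(b) Under ETH, no algorithm solves (1) on the fixed wiring $D$, for all domains and operators, in time $O(q^{\varepsilon w/\log w})$. This holds even for costs in $\{0,1\}$.*

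*Proof:* Consider a system of constraints in $m$ variables whose incidence graph $\Gamma$ has bounded degree and no isolated vertices. Apply Lemma 4.4 to $\Gamma$ and the set given by (D). If $m$ is large in terms of $D$, the load is at most an integer

$$
c=O(m\log w/w), \tag{3}
$$

where the implied constant depends only on the degree bound.

Let $q\ge\nu^c$. Give each path of each chain a register with values in $\{1,\dots,\nu\}$. At each node, fix a surjection from $\Sigma$ onto the tuples of register values of the paths through that node. Let each gate copy every such register from its predecessor on the corresponding path. Registers are then constant along their paths, and the inputs can set all registers independently.

Require equal registers for consecutive paths of a chain. For each variable $j$, also require equal registers for the end paths of its chains at $\tau(j)$. Each requirement only forbids some values at a single node. Together they define a face $\Phi$ of $P(D,\circ)$.

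At a vertex of $\Phi$, all chains of the variable $j$ carry a common value $i_j$, and every tuple $(i_1,\dots,i_m)$ occurs. For each constraint $e$, the value of the node $\tau(e)$ determines $i_j$ for all variables $j$ of $e$.

For (a), fix a large system from (C), and let $f$ be the number of violated equations minus one. Put $\nu=\lfloor q^{1/c}\rfloor$. For each $z\in\{0,1\}^\nu$, the quantity $f(z_{i_1},\dots,z_{i_m})$ is a constant plus a sum of functions of single node values. It is therefore a nonnegative affine function on $\Phi$. The values of these functions at suitable vertices form the matrix $M^f_\nu$. By (B),

$$
\operatorname{sxc}_q(D)+1\ge\gamma_f(\nu/\log\nu)^{\Omega(m)}.
$$

For large $q$, the right-hand side is $q^{\Omega(m/c)}$, and (3) proves the claim.

For (b), start from a 3-CNF formula of bounded degree and take $\nu=2$. Forbid in addition the values at $\tau(e)$ that falsify the clause $e$. Give cost one to forbidden values and cost zero to all others. The optimum is zero exactly when the formula is satisfiable.

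With $q=2^c$, the instance is built in time $q^2m^{O(1)}$, which is $O(2^{\delta m})$ if $w_0$ is large. By (3), we also have $q^{\varepsilon w/\log w}\le2^{\delta m}$ if $\varepsilon$ is small. The assumed algorithm would thus contradict ETH. □

**Corollary 4.6.** *A class of wirings has linear formulations of size polynomial in $N$ and $q$, for all domains and operators, if and only if its width is bounded. The same holds for semidefinite formulations. Under ETH, it also holds for solving (1) in polynomial time.*

*Proof:* Theorem 4.2 gives sufficiency. If the width is unbounded, apply Theorem 4.5 to a member for which $\varepsilon w/\log w$ exceeds the degree of the polynomial. □

### 4.4. Boolean Case

From now on, $\Sigma=\{0,1\}$ and $h\ge2$. We say that $D$ *yields* $\mathcal C_h$ if, for some choice of operators, $\mathcal C_h$ is a coordinate projection of a face of $P(D,\circ)$. We give two sufficient conditions, and then show that large width forces one of them.

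For a family $\mathcal P$ of input paths, let $D_{\mathcal P}$ be the subgraph formed by their nodes and arcs. A *branching* $F$ selects for each gate of $D_{\mathcal P}$ one predecessor in $D_{\mathcal P}$ as its *parent*. It partitions the nodes of $D_{\mathcal P}$ into trees rooted at inputs. Let $G_F$ be the graph whose vertices are these trees, two trees being adjacent if an arc of $D_{\mathcal P}$ joins them. The following lemma adapts the use of planar gadgets in [2, 4].

**Lemma 4.7.** *There is a constant $C_1$ such that $D$ yields $\mathcal C_h$ whenever some branching $F$ satisfies $\operatorname{tw}(G_F)\ge h^{C_1}$.*

*Proof:* The vertices of $\mathcal C_h$ are the projections of the solutions of a 3-CNF formula of size $O(h^2)$. Make this formula planar by (G).

Replace each clause by one new variable per literal. Add 2-clauses stating that each new variable implies its literal, and that no two new variables of the same clause are true. These 2-clauses form a planar graph $\Pi$ on $O(h^4)$ variables. On their solutions, the new variables of each clause sum to at most one. The face of the convex hull on which all these sums equal one projects onto $\mathcal C_h$. So it suffices to obtain the convex hull of the solutions of the 2-clauses.

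By (F), $\Pi$ is a minor of $G_F$. Choose a spanning tree in each branch set, and one edge of $G_F$ for each edge of $\Pi$. Every chosen edge comes from an arc $(v,s)$ whose tail $v$ is not the parent $u$ of $s$. Distinct edges give distinct gates $s$. We choose operators and equations as follows, where $\tilde x_v$ denotes a literal of $x_v$.

| required relation | operator | equations |
|---|---|---|
| $x_u=x_v$ (inside a branch set) | $x_s=x_u\wedge x_v$ | $x_s=x_u$ and $x_s=x_v$ |
| $\neg x_u\vee\tilde x_v$ | $x_s=x_u\wedge\tilde x_v$ | $x_s=x_u$ |
| $x_u\vee\tilde x_v$ | $x_s=x_u\vee\neg\tilde x_v$ | $x_s=x_u$ |

All other gates of $D_{\mathcal P}$ copy their parents, and the remaining gates are constant.

Each equation in the table is the tight case of a valid inequality, so the equations define a face. On this face, every tree of $F$ carries the value of its root. The input assignments that occur are exactly those that are constant on branch sets and satisfy the 2-clauses. Projecting onto one input per branch set completes the proof. □

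**Example 4.1.** This condition alone is not enough. If $D$ is planar and all inputs lie on the outer face, then every graph $G_F$ is outerplanar. Yet such a wiring can simulate arbitrary computations, since three exclusive disjunctions let two signals cross.

The second condition covers this situation. It uses only operators that are linear over $\mathbb F_2$, so every node computes a linear form in the inputs. We say that gates $o_1,\dots,o_M$ are *probes on $t$ inputs* if there are $h$-dimensional spaces $U_1,\dots,U_M$ of linear forms in these $t$ inputs with the following property. For every choice of $u_j\in U_j$, some choice of operators makes $o_j$ compute $u_j$ for all $j$ simultaneously. The next proof is a linear analogue of Mader's contraction argument [19].

**Lemma 4.8.** *Let $g=\binom h2$. If there are more than $gt$ probes on $t$ inputs, then $D$ yields $\mathcal C_h$.*

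*Proof:* We choose forms one at a time, and let $Z$ be the span of those chosen so far. We maintain a set $J$ of unused probes such that

$$
|J|>g\,(t-\dim Z)\qquad\text{and}\qquad U_j\cap Z=\{0\}\ \text{ for all }j\in J.
$$

Initially $Z=\{0\}$ and $J$ contains all probes.

Suppose that for some $j\in J$, a nonzero $u\in U_j$ lies in $U_i+Z$ for at most $g$ indices $i\in J$. Choose $u_j=u$, and delete these indices, which include $j$, from $J$. The dimension of $Z$ grows by one, and both conditions are preserved. After at most $t$ steps no such $u$ exists, and $J$ is still nonempty.

Take $j\in J$ and a basis $\eta_1,\dots,\eta_h$ of $U_j$. Each of the $g$ forms $\eta_a+\eta_b$ with $a<b$ lies in $U_i+Z$ for more than $g$ indices $i\in J$. We can therefore assign distinct probes of $J$ to the pairs $a<b$, and let them compute $\eta_a+\eta_b$ modulo $Z$.

Consider the face on which the probes used to span $Z$ are zero. Its input assignments are the common zeros of $Z$. Since $U_j\cap Z=\{0\}$, the vector $(\eta_1,\dots,\eta_h)$ takes all values in $\mathbb F_2^h$ on them. The projection onto the $g$ assigned probes is thus $\mathcal C_h$. □

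Now let $\mathcal P$ be a nonempty family of input paths of load at most $c$, and put

$$
H=2ch^2,\qquad \Lambda=108\,cHh^3.
$$

For every nonempty subfamily $\mathcal Q$, we partition the nodes of $D_{\mathcal Q}$ into *blocks*, which are removed one after another. The *cone* of a remaining node $v$ is the set of remaining nodes from which $v$ can be reached in $D_{\mathcal Q}$, including $v$. Call $v$ *ready* if its cone meets at least $H$ paths of $\mathcal Q$, or if $v$ is the last node of a path of $\mathcal Q$. A ready node exists as long as nodes remain. Take the first one in a fixed topological order. Remove its cone as the next block, and call $v$ the *top* of this block.

The blocks have three properties.

1. No arc of $D_{\mathcal Q}$ leads to an earlier block. Hence a directed path of $D_{\mathcal Q}$ meets a block in a single subpath, if at all.
2. A block meets at most $2(H-1)+c\le3H$ paths of $\mathcal Q$, since the remaining predecessors of its top were not ready.
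3. Call a block *heavy* if it meets at least $H$ paths of $\mathcal Q$. At most $|\mathcal Q|$ blocks are not heavy, since their tops are last nodes of paths.

We call $\mathcal Q$ *dense* if it has at least $\Lambda|\mathcal Q|$ heavy blocks.

**Lemma 4.9.** *If some nonempty subfamily $\mathcal Q$ is dense, then $D$ yields $\mathcal C_h$.*

*Proof:* All paths in this proof lie in $D_{\mathcal Q}$. Sending $1/c$ units along each path of $\mathcal Q$ gives a flow that respects unit node capacities. By flow integrality, it is a convex combination of families of disjoint input paths. Draw such a family at random, and call its paths *rows*.

By property 1, the paths meeting a block can be counted by the inputs and arcs through which they enter it, and the same holds for rows. So a heavy block meets at least $H/c=2h^2$ rows in expectation, and never more than $3H$. It therefore meets at least $h^2$ rows with probability at least $h^2/(3H)=1/(6c)$.

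Fix an outcome in which at least $\Lambda|\mathcal Q|/(6c)$ blocks meet at least $h^2$ rows. The number $t$ of rows satisfies $1\le t\le|\mathcal Q|$.

In such a block, call a node on a row an *exit* if it has a path to the top that contains no other node on a row. Every row meeting the block reaches an exit within the block. So one of the following holds:

(i) the exits lie on at least $h$ distinct rows;

(ii) some row $R$ can be reached, within the block, from at least $h$ other rows.

One of these two types occurs in at least $\Lambda t/(12c)=9Hh^3t$ blocks. Unless stated otherwise, a gate on a row copies its predecessor on that row, and every other gate is zero.

*Type (i).* In each such block, choose $h$ exits on distinct rows. Join them to the top by a tree that is directed towards the top and whose other nodes avoid all rows. Let each of these other nodes add the forms of its predecessors in the tree, omitting any prescribed set of exits. The top can then compute any sum of the inputs of the $h$ rows. The trees lie in distinct blocks and do not affect the rows. Their tops are thus more than $gt$ probes on $t$ inputs, and Lemma 4.8 applies.

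*Type (ii).* Declare each row a *collector* independently with probability $1/(3H)$, and call the other rows *carriers*. Keep a block if its row $R$ is the only collector meeting it. This happens with probability at least $1/(9H)$, so we can arrange to keep at least $h^3t$ blocks.

For each collector, split its kept blocks, in their order, into groups of $h$, and discard the remainder. At least $(h^2-1)t>gt$ groups are left. We turn each group into a probe.

Process all blocks in order. The *current form* of a carrier is the form at its last processed node, or its input variable if no node has been processed. We keep the current forms of all carriers linearly independent. Each block of a group will deliver to its collector one form, independent of those delivered earlier in that group.

Consider such a block, and let $U$ be the span of the forms delivered earlier in its group. Then $\dim U<h$. Among the $h$ carriers that reach $R$, one therefore has its current form outside $U$. Take a path $Q$ within the block from this carrier to $R$, stopping at its first node on $R$.

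Shorten $Q$ so that it starts at its last node on a carrier with current form outside $U$. Call this form $f_0$. Whenever $Q$ enters another carrier, reroute it along that carrier up to its last visit. Now $Q$ meets each carrier in at most one subpath, and the carriers after the first have current forms $f_1,\dots,f_p\in U$.

Let the gates of $Q$ outside the rows copy their predecessors on $Q$. At a gate where $Q$ enters a carrier, take the exclusive disjunction of the two operands. This replaces $f_i$ by $f_0+\dots+f_i$ for $1\le i\le p$, which preserves linear independence. The last node of $Q$ before $R$ computes $f_0+\dots+f_p\notin U$. This is the delivered form.

At the first delivery of a group, the receiving gate on $R$ outputs either zero or the delivered form. At each later delivery, it either copies its predecessor on $R$ or adds the delivered form to it. The last receiving gate of the group can thus compute any element of the span of the $h$ delivered forms. No gate outside a collector depends on its values, and every group starts afresh. So the choices for different groups are independent, and Lemma 4.8 applies again. □

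**Lemma 4.10.** *If no nonempty subfamily of $\mathcal P$ is dense, then $D_{\mathcal P}$ has a branching in which every tree meets at most $(ch\log N)^{O(1)}$ paths of $\mathcal P$.*

*Proof:* Each nonempty subfamily $\mathcal Q$ has at most $2\Lambda|\mathcal Q|$ blocks, and each block meets at most $3H$ of its paths. Hence at least half of the paths of $\mathcal Q$ meet at most $\Delta=12H\Lambda$ blocks.

Put $\mathcal Q_1=\mathcal P$. Let $\mathcal P_j$ consist of the paths of $\mathcal Q_j$ that meet at most $\Delta$ blocks of $\mathcal Q_j$, and put $\mathcal Q_{j+1}=\mathcal Q_j\setminus\mathcal P_j$. Since $|\mathcal P|\le cN$, this ends after $L\le1+\log(cN)$ rounds. The paths of $\mathcal P_j$ and the blocks of $\mathcal Q_j$ have *level* $j$. The level of a node is the smallest level of a path through it.

For a block $B$ of level $j$, let $B^*$ consist of the nodes of $B$ that can be reached in $D_{\mathcal Q_j}$ from a node of $B$ lying on a path of level $j$. *Mark* every node of $B^*$ that is the tail of an arc of $D_{\mathcal Q_j}$ leaving $B$. By properties 1 and 2, this marks at most $3H$ nodes per block. Mark all inputs of $D_{\mathcal P}$ as well.

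A node marked for $B$ is the end of an input path that first follows a path of level $j$ into $B$ and then stays in $B$. Each path of $\mathcal P$ is used for at most $3H\Delta$ such initial parts. Each node lies on at most $3H$ of the final parts per level. Including the trivial paths to the inputs, the load is at most

$$
\kappa=3H(c\Delta+L)+1.
$$

By (E), the marked nodes can be covered by disjoint arborescences of $D_{\mathcal P}$, rooted at the inputs, each containing at most $\kappa(1+\ln N)$ marked nodes. Prune them until all leaves are marked, and call the result $F_0$. For each gate $v$ of $D_{\mathcal P}$ outside $F_0$, take a path of smallest level through $v$, and let the predecessor of $v$ on it be the parent of $v$. The level of this parent is at most that of $v$. This completes $F_0$ to a branching $F$.

Say that a block $B$ of level $j$ *covers* a node $v$ if $v\in B^*$ and $v$ has level at least $j$. In this case, all paths through $v$ belong to $\mathcal Q_j$ and meet $B$. So the nodes covered by one block meet at most $3H$ paths of $\mathcal P$ in total. Every node is covered by its *home*, the block of its own level that contains it. Moreover, we have the following.

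$(*)$ *Let $(u,v)$ be an arc of $D_{\mathcal P}$. If $u$ is unmarked and covered by a block $B$ of level $j$, and $v$ has level at least $j$, then $B$ covers $v$.*

Indeed, the arc lies on a path through $u$, so it belongs to $D_{\mathcal Q_j}$. It cannot leave $B$, because $u$ is unmarked. Hence $v\in B^*$.

Let $T$ be a tree of $F$ with $\mu$ marked nodes. We show that $(L+c)\mu$ blocks cover all its nodes.

The part of $T$ in $F_0$ is a union of $\mu$ directed paths in which only the last node is marked. Walk along such a path, starting with the home of its first node. Keep the current block until you reach a node whose level is below that of the block, and then switch to the home of that node. By $(*)$, this covers the path with at most $L$ blocks.

Now let $v$ be a node of $T$ outside $F_0$. If its parent is unmarked, then by $(*)$ any block covering the parent also covers $v$. If its parent is marked, we add the home of $v$. A node has at most $c$ successors in $D_{\mathcal P}$, so at most $c\mu$ blocks are added.

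Consequently, $T$ meets at most $3H(L+c)\kappa(1+\ln N)$ paths. This is polynomial in $c$, $h$ and $\log N$. □

We can now prove the main result.

**Theorem 4.11.** *There is a constant $C$ with the following property. Let $D$ be a wiring with $N$ nodes, and let $h\ge2$ be an integer with $w(D)\ge(h\log N)^C$. Then the gates can be assigned binary Boolean operators, possibly including projections and constants, such that $\mathcal C_h$ is a coordinate projection of a face of $P(D,\circ)$. In particular,*

$$
\operatorname{xc}_2(D)\ge2^{\Omega(h)}\qquad\text{and}\qquad\operatorname{sxc}_2(D)\ge2^{\Omega(h^{2/13})}.
$$

*Proof:* By (D), there is a well-linked set of size $k=w-1\le N$. Let $\Gamma$ be the square grid of side $\lfloor\sqrt k\rfloor$, whose treewidth is $\lfloor\sqrt k\rfloor$. Apply Lemma 4.4, and let $\mathcal P$ be the family of all paths in the resulting chains. Its load is $c=O(\log^2N)$.

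If some nonempty subfamily is dense, we are done by Lemma 4.9. Otherwise, Lemma 4.10 gives a branching $F$ in which every tree meets at most $\theta=(h\log N)^{O(1)}$ paths, and hence at most $\theta$ chains.

For a vertex $u$ of $\Gamma$, let $S_u$ be the set of trees that meet the chain of some edge at $u$. Each of these chains is connected and contains $\tau(u)$, so $S_u$ is connected in $G_F$. The sets of adjacent vertices intersect, and every tree lies in at most $2\theta$ of the sets.

Given a tree decomposition of $G_F$, replace each bag by the set of all $u$ such that $S_u$ meets it. The result is a tree decomposition of $\Gamma$. Therefore

$$
\lfloor\sqrt k\rfloor+1\le2\theta\,(\operatorname{tw}(G_F)+1).
$$

If $C$ is large enough, this gives $\operatorname{tw}(G_F)\ge h^{C_1}$, and Lemma 4.7 applies. The two lower bounds follow from (A). □

**Corollary 4.12.** *For a class of wirings, the following statements are equivalent:*

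*(a) its members have width $(\log N)^{O(1)}$;*

*(b) for all Boolean operators, the polytopes $P(D,\circ)$ have linear extended formulations of size $2^{(\log N)^{O(1)}}$;*

*(c) for all Boolean operators, they have semidefinite extended formulations of size $2^{(\log N)^{O(1)}}$.*

*Proof:* Theorem 4.2 shows that (a) implies (b), and (b) implies (c). Assume (c), and put $h=\lfloor w^{1/C}/\log N\rfloor$. Either $h<2$, or Theorem 4.11 gives $h\le(\log N)^{O(1)}$. In both cases (a) follows. □

## 5. Conclusion

The worst-case size of an exact formulation for a given wiring is governed by the branch-width of its gammoid. For Boolean operators, polylogarithmic width is necessary and sufficient for quasipolynomial size. For arbitrary finite domains, bounded width is necessary and sufficient for polynomial size, and for large domains the exponent is determined up to a factor of $O(\log w)$. Semidefinite formulations do not enlarge either class.

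Two questions remain open. We do not know whether polynomial size in the Boolean case forces $w=O(\log N)$. We also do not know whether Theorem 4.11 remains true when every operator must depend on both of its operands.

## References

[1] M. Abo Khamis, H. Q. Ngo, and D. Suciu, "What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another?," in *Proceedings of PODS*, 2017.

[2] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, "Extension complexity of the correlation polytope," *Operations Research Letters*, vol. 47, 2019.

[3] I. Adler, "Tree-width and functional dependencies in databases," in *Proceedings of PODS*, 2008.

[4] D. Avis and H. R. Tiwary, "On the extension complexity of combinatorial polytopes," *Mathematical Programming*, vol. 153, 2015.

[5] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM Journal on Optimization*, vol. 28, 2018.

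[6] C. Buchheim and G. Rinaldi, "Compact integer programming formulations for Boolean optimization problems," Report 672, IASI–CNR, Rome, 2007.

[7] F. Capelli, A. Del Pia, and S. Di Gregorio, "A knowledge compilation take on binary polynomial optimization," arXiv:2311.00149, 2023.

[8] C. Chekuri and J. Chuzhoy, "Polynomial bounds for the grid-minor theorem," *Journal of the ACM*, vol. 63, 2016.

[9] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *Journal of the ACM*, vol. 54, 2007.

[10] A. Darwiche, "An advance on variable elimination with applications to tensor-based computation," in *Proceedings of ECAI*, 2020.

[11] A. Del Pia and A. Khajavirad, "Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization," arXiv:2410.23045, 2024.

[12] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *Journal of the ACM*, vol. 62, 2015.

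[13] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoretical Computer Science*, vol. 259, 2001.

[14] M. Grohe, "The complexity of homomorphism and constraint satisfaction problems seen from the other side," *Journal of the ACM*, vol. 54, 2007.

[15] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *Journal of Computer and System Sciences*, vol. 63, 2001.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proceedings of STOC*, 2015.

[17] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, vol. 46, 1999.

[18] D. Lichtenstein, "Planar formulae and their uses," *SIAM Journal on Computing*, vol. 11, 1982.

[19] W. Mader, "Homomorphieeigenschaften und mittlere Kantendichte von Graphen," *Mathematische Annalen*, vol. 174, 1967.

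[20] D. Marx, "Can you beat treewidth?," *Theory of Computing*, vol. 6, 2010.

[21] S. Oum and P. Seymour, "Approximating clique-width and branch-width," *Journal of Combinatorial Theory, Series B*, vol. 96, 2006.

[22] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[23] N. Robertson, P. Seymour, and R. Thomas, "Quickly excluding a planar graph," *Journal of Combinatorial Theory, Series B*, vol. 62, 1994.
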